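# Marginal clusters and the high-$q$ complexity of graph coloring where the 1RSB solution is unstable

Claude

*Autonomous unpublished manuscript*

**Abstract.** We count the clusters of proper $q$-colorings of an Erdős–Rényi graph with $N$ vertices and average degree $c=q(\ln q+\ln\ln q+\alpha)$, for fixed $\alpha$ and large $q$. Two colorings lie in the same cluster if they are joined by single-vertex changes that never violate more than $\varepsilon N$ edges, where $0<\varepsilon\le 1/q$. Nothing is assumed about frozen vertices. For $\alpha>0$ we prove that, with high probability, the complexity is $\ln q-c/2q+[\Phi(\alpha)+o(1)]/\ln q$. For $\alpha\ge1/2$, where the one-step replica symmetry breaking (1RSB) solution is stable, $\Phi$ has the 1RSB value, and the result also holds at zero barrier. For $0<\alpha<1/2$ we find $\Phi=\alpha-\alpha\ln 2\alpha+\alpha^2/2-1$, the contribution of marginally stable clusters. This branch exceeds the 1RSB value wherever the latter is defined, and joins it in a fourth-order transition.

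## I. Introduction

A random graph of average degree $c$ can be colored with $q$ colors up to $c\simeq 2q\ln q$. Well before this point its colorings split into exponentially many clusters. The logarithm of their number, per vertex, is called the complexity. It is the central quantity of the 1RSB cavity method [1,4].

Krząkała, Pagnani and Weigt [2] found that the 1RSB calculation is not always self-consistent. Write
$$c=q(\ln q+\ln\ln q+\alpha).\tag{1}$$
At large $q$ a nontrivial 1RSB solution appears at $\alpha=1-\ln2$, their clustering point $c_d$. It is unstable against *bug proliferation* up to $\alpha=1/2$, their point $c_m$. They left open what replaces it. The states of such a phase are expected to be marginally stable [3], but how to count marginal states is still debated, even for the Sherrington–Kirkpatrick model [12].

Rigorous work on coloring in this region concerns typical colorings. These shatter beyond $(1+o(1))q\ln q$ [5] and freeze at $\alpha=1$ [6], and the reconstruction threshold lies between $\alpha=1-\ln2$ and $\alpha=1$ [7]. Clusters have been counted near the satisfiability threshold, far inside the stable phase. This was done from above for coloring [8], and sharply for satisfiability problems [9,10]. In one optimization problem the 1RSB formula is known to fail beyond its instability [11], but the correct value was not found. We know of no published determination of the number of clusters in an unstable phase.

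Here we ask how many clusters the graph really has in the window (1), and whether this number detects $c_d$ or $c_m$. We compute the complexity to order $1/\ln q$, the first order at which it differs from the entropy. Nothing happens at $c_d$. At $c_m$ there is a fourth-order transition to a phase dominated by marginal clusters, whose complexity is explicit and which extends down to $\alpha=0$.

One obstacle is that first-moment counts of frozen patterns miss clusters with no frozen vertex, and also include patterns that contain no coloring. We avoid both problems by releasing the vertices one at a time and following how clusters merge. This is related in spirit to the weighting of colorings in [13]. We also use whitening [15], covers [8], posterior resampling [14], and the combination of concentration with spare colors [16].

Section II states the result. Sections III and IV prove the upper bounds in the stable and unstable regions, and Sec. V proves the lower bound. Section VI concludes, and four appendices contain the estimates.

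## II. The model and its complexity

### A. Clusters of colorings

Each pair of vertices of $V=\{1,\dots,N\}$ is an edge of $G$ independently with probability $1-e^{-p}$, where $p=c/N$. As $N\to\infty$, this ensemble has vanishing total variation distance from $\mathcal G(N,c/(N-1))$. A *configuration* is a map $\sigma:V\to[q]$. Its energy $H(\sigma)$ is the number of monochromatic edges.

Two configurations are *$h$-connected* if one can be turned into the other by changing one vertex at a time, with $H\le h$ throughout. Let $\mathcal N_h$ be the number of classes of proper colorings under this relation. It is non-increasing in $h$. Thus $\mathcal N_0$ counts connected components, and $\mathcal N_{\varepsilon N}$ counts clusters separated by extensive barriers. We put
$$L=\ln q,\qquad a=e^{-\alpha},\qquad s=L-\frac c{2q},$$
so that $e^{-c/q}=a/(qL)$. Up to $O(L/q)$, $s$ is the replica symmetric entropy.

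The limit $N\to\infty$ is taken first and $q\to\infty$ second, and $o(1)$ refers to this order. "With high probability" (w.h.p.) means $N\to\infty$ at fixed large $q$. Unless stated otherwise, constants do not depend on $N$ or $q$. We ignore rounding.

### B. The 1RSB prediction and the true complexity

Let $\gamma\le1$ solve $2\gamma e^{-\gamma}=a$, which is possible for $\alpha\ge1-\ln2$. The 1RSB solution of [2] has survey parameter $\eta\simeq(1-\gamma/L)/q$ and bug proliferation eigenvalue $ae^\gamma=2\gamma$. Expanding its complexity,
$$\ln\sum_{l=0}^{q-1}(-1)^l\binom q{l+1}[1-(l+1)\eta]^c-\frac c2\ln(1-q\eta^2),$$
gives $s+[\Phi_{\rm 1RSB}+o(1)]/L$ with $\Phi_{\rm 1RSB}=-\gamma+\gamma^2/2$. Define
$$\Phi(\alpha)=\begin{cases}-\gamma+\gamma^2/2,&\alpha\ge1/2,\\[2pt] \alpha-\alpha\ln2\alpha+\alpha^2/2-1,&0<\alpha\le1/2.\end{cases}\tag{2}$$

**Theorem.** *Fix $\alpha\ne0$ and $\zeta>0$. For all $q\ge q_0(\alpha,\zeta)$ and every fixed $\varepsilon\in(0,1/q]$, the following hold w.h.p.*

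*(a) If $\alpha>0$, then*
$$\Big|\frac1N\ln\mathcal N_{\varepsilon N}-s-\frac{\Phi(\alpha)}L\Big|\le\frac\zeta L .$$

*(b) If $\alpha\ge1/2$, the same estimate holds for every $\mathcal N_h$ with $0\le h\le N/q$.*

*(c) If $\alpha<0$, then $\mathcal N_{\varepsilon N}\le\exp N[s-1/(\zeta L)]$.*

To compare the two branches, put $\psi(y)=y-\ln2y$, which decreases on $(0,1]$. For $\alpha<1/2$ we have $\Phi'=\psi(\alpha)$, whereas $\Phi_{\rm 1RSB}'=\gamma=\psi^{-1}(\alpha)$. The inequality $-2\ln w<1/w-w$ for $0<w<1$ gives $4\alpha\psi(\alpha)<1$, and hence
$$\psi(\psi(\alpha))-\alpha=-\ln[4\alpha\psi(\alpha)]>0 .$$
So $\psi(\alpha)<\gamma$ on $[1-\ln2,1/2)$. Both branches equal $-3/8$ at $\alpha=1/2$, and therefore $\Phi>\Phi_{\rm 1RSB}$ on this interval. A Taylor expansion gives
$$\Phi-\Phi_{\rm 1RSB}=\tfrac23(\tfrac12-\alpha)^4+O\big((\tfrac12-\alpha)^5\big),\qquad \alpha\uparrow\tfrac12 .$$

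### C. Skeletons and whitening

A *skeleton* $\xi$ gives each vertex a list of one or two colors. The vertices with list $\{i\}$ form the class $F_i$ and are called *frozen*, and $F=\bigcup_iF_i$. The remaining vertices form the *white* set $W$.

- A pair is *forbidden* if one end is in some $F_i$ and the other has $i$ in its list.
- For $i\notin\xi(v)$, the *slot* $(v,i)$ is the set of pairs joining $v$ to $F_i$. It is *empty* if it contains no edge.
- If $v$ is frozen and one of its slots contains exactly one edge $vw$, that slot is a *pointer* $v\to w$.
- The skeleton is a *cover* if it has no forbidden edge and no empty slot.

We obtain skeletons from configurations by a restricted whitening. Its parameters are a set $U$ of $tN$ vertices, a number $x_0\le1$, and a small $\beta\ge0$. Each pair (vertex, color) is *marked* independently with probability $\beta$.

Starting from $\sigma$, go through $U$ in successive rounds. Whiten $v$ if there is an unmarked color $i(v)\neq\sigma(v)$ such that all neighbors of $v$ with color $i(v)$ were whitened in earlier rounds, taking the least such color. Skip $v$ if a fraction $1/(\beta L)$ of its color class is already white. There are two outcomes.

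- If $x_0N/L$ vertices become white, stop at once and call $\sigma$ *loose*.
- If first a round whitens fewer than $N/L^3$ vertices, undo that round, stop, and call $\sigma$ *tight*.

There are at most $L^2+1$ rounds. The skeleton of $\sigma$ gives white vertices the list $\{\sigma(v),i(v)\}$ and all others the list $\{\sigma(v)\}$. It has at most $H(\sigma)$ forbidden edges. We will use three facts.

**(W1)** *If $\sigma,\sigma'$ have the same skeleton, they are $(H(\sigma)+H(\sigma'))$-connected by moves of white vertices.*

Starting from $\sigma'$, return the vertices to their $\sigma$-colors in the reverse order of whitening from $\sigma$. An edge violated by neither $\sigma$ nor $\sigma'$ could only become violated if it joined a returned vertex $v$ to an unreturned $w$ with $i(w)=\sigma(v)$. But then $v$ was whitened before $w$, so $w$ was returned first.

**(W2)** *If the ball of radius $L^2+2$ around $v\in W$ is a tree, then $v$ can be moved to $i(v)$ without creating a monochromatic edge.*

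First move, recursively, its neighbors of color $i(v)$. All these moves are to unmarked colors.

**(T)** *For fixed $\ell,\theta,K$ and large $N$, with probability at least $1-e^{-KN}$ all but $\theta N$ vertices have a tree as their ball of radius $\ell$.*

A maximal family of disjoint short cycles meets every short cycle. It has $k$ members with probability at most $C_q^k/k!$. Moreover, for any $\theta$ there is $\theta'>0$ such that all sets of $\theta'N$ vertices touch at most $\theta N$ edges, with probability at least $1-e^{-2KN}$, by a union bound. Iterating this proves (T).

Define
$$f_a(x)=x\ln\frac{ea}{2x}+\frac32x^2-ae^x .$$

**Lemma 1.** *Suppose $2x_0e^{-x_0}\le ta$. For $x\le x_0$, the expected number of skeletons with $|W|=xN/L$ that come from tight configurations with $H\le N/q$ is at most*
$$\exp N\{s+[f_{ta}(x)+O(\beta)+o(1)]/L\}.$$
*The bound is uniform in $x$, and in $t$ bounded away from $0$.*

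The proof is in Appendix A.

### D. The qualitative picture

A cover with $xN/L$ white vertices has two branching numbers. A frozen vertex has on average $u=ae^x$ pointers. Choosing the color of a white vertex forces on average $2x$ other white vertices. In the 1RSB solution $x=\gamma$, and both numbers equal the bug proliferation eigenvalue. Since
$$f_a'(x)=(\ln u-u)-(\ln2x-2x),\tag{3}$$
$f_a$ increases as long as $2x\le u\le1$.

Let $x_*$ be the point where one of these two inequalities first saturates. For $\alpha\ge1/2$ it is $x_*=\gamma$. For $\alpha\le1/2$ it is the marginal point $x_*=\alpha$, where $u=1$. In both cases $\Phi(\alpha)=f_a(x_*)$.

## III. The stable region: merging of clusters

Let $\alpha\ge1/2$. We bound $\mathbb E\mathcal N_0$, which gives the upper bound in (b) by Markov's inequality.

Call *$U$-clusters* the classes of proper colorings connected by proper single-vertex moves inside $U$. Let $\nu_k$ be their expected number when $|U|=k$. Then $\nu_k$ is non-increasing, $\nu_0\le e^{sN+c}$, and $\nu_N=\mathbb E\mathcal N_0$.

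Take $t=k/N\in[\zeta,1-\zeta]$, and define $\gamma_t\le1/2$ by $2\gamma_te^{-\gamma_t}=ta$. Put $\phi(t)=-\gamma_t+\gamma_t^2/2$, so that
$$\phi'(t)=-\tfrac12ae^{\gamma_t}.\tag{4}$$
Whiten with $x_0=\gamma_t$ and $\beta=0$. By (W1), Lemma 1 and (3), the expected number of $U$-clusters containing a tight coloring is at most
$$T_k=\exp N\{s+[\phi(t)+o(1)]/L\}.$$

We now show that the other $U$-clusters merge at the rate (4). Fix a coloring $\tau$ of $V\setminus U$, and condition on the following data:

- the event that $\tau$ is proper;
- the graph $G[U]$;
- for each $w\in U$, the set of colors of its neighbors outside $U$.

These data determine the $U$-clusters extending $\tau$ and the whitening of all their colorings. In each cluster without a tight coloring, choose a coloring $\sigma$. Its white set has size $\gamma_tN/L$.

Choose $v\notin U$ uniformly. With probability at least $1-\zeta$, its $\tau$-class has at least $\zeta^2N/q$ vertices. In that case the edges at $v$ are conditionally independent, and each has probability at most $p'=p/(1-e^{-\zeta^2c/q})$. The events that $v$ has no neighbor in $\sigma^{-1}(i)\setminus W$, for $i\ne\tau(v)$, are independent. By convexity, their probabilities sum to at least
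$$(q-1)(1-p')^{(N-|W|)/(q-1)}=(1+o(1))\,ae^{\gamma_t}/L .$$

Suppose one of these events occurs and the ball of radius $L^2+3$ around $v$ is a tree. By (W2) we can move the neighbors of color $i$ out of the way, and then move $v$ to $i$. The $U$-cluster is thus joined to another one when $v$ is added to $U$.

The number of $(U\cup\{v\})$-clusters is at most the number of $U$-clusters minus half the number of those that are joined. By (T), outside an event of probability $q^{-N}$, at most a fraction $L^{-2}$ of the choices of $v$ fail the tree condition. Summing over $\tau$ gives
$$\nu_{k+1}\le T_k+1+\Big(1-(1-2\zeta)\frac{ae^{\gamma_t}}{2L}\Big)\nu_k .$$
Iterate from $k=\zeta N$ to $k=(1-\zeta)N$. By (4), each resulting term is at most $\exp N\{s+[\phi(1)+O(\zeta)+o(1)]/L\}$. Since $\phi(1)=\Phi(\alpha)$ and $\zeta$ is arbitrary, the upper bound follows.

## IV. The unstable region: bug proliferation

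Let $\alpha<1/2$. Take $\zeta$ so small that $\alpha+\zeta<1/2$, and also $\zeta<|\alpha|$. Whiten with $U=V$, with $x_0=\max(\alpha+\zeta,0)$, and with $\beta>0$ small in terms of $\zeta$. Note that $ae^{x_0}\ge e^\zeta$.

In each component of $\{H\le\varepsilon N\}$ that contains a proper coloring, choose a *representative* minimizing
$$\frac2\varepsilon H(\sigma)+\#\{v:(v,\sigma(v))\text{ is marked}\}.\tag{5}$$
The minimum is at most $N$, so a representative has $H\le\varepsilon N/2$.

By (W1), different tight representatives have different skeletons. For $\alpha>0$, Lemma 1 and (3) bound their expected number by $\exp N\{s+[f_a(\alpha)+O(\zeta)]/L\}$. For $\alpha<0$ there are none. It remains to show that, for any fixed $K$ and large $q$, there are w.h.p. at most $e^{N(s-K/L)}$ loose representatives.

Put $\kappa_i^\sigma=p|\sigma^{-1}(i)|$. Then
$$\mathbb P\big(H(\sigma)\le N/q\big)\le\exp\Big[-\frac{cN}{2q}-\frac N{2c}\sum_i\Big(\kappa_i^\sigma-\frac cq\Big)^2+O\Big(\frac{NL}q\Big)\Big].$$
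We may therefore discard all $\sigma$ with $q^{-1}\sum_i(\kappa^\sigma_i-c/q)^2>4K$.

For each remaining $\sigma$, the white set has $\binom N{x_0N/L}=e^{o(1)N}$ possible values. Fix one, and put $z_i=c/q-p|F_i|$. The $z_i$ have mean $x_0+o(1)$. They have bounded mean square, because whitening removes at most a fraction $1/(\beta L)$ of each class.

**Lemma 2.** *For such fixed $\sigma$ and $W$, there is $\theta>0$, independent of $q$, for which the following has probability at least $1-e^{-\theta N}$. After deleting any $\theta N$ vertices, there is a directed path of unmarked pointers containing at least $\theta N$ vertices $v$ with $(v,\sigma(v))$ marked.*

The proof is in Appendix B. This event is independent of $H(\sigma)$. Hence the expected number of pairs $(\sigma,W)$ with $H(\sigma)\le N/q$ for which it fails is at most $e^{N(s-\theta/2)}$.

When the event holds, $\sigma$ is not a representative. Take a length $\ell=O(1/(\theta\varepsilon))$, and use (T) to delete the vertices whose ball of radius $\ell+L^2+3$ is not a tree. Some segment $v_1\to\dots\to v_{\ell+1}$ of the remaining path has more than $2/\varepsilon$ marked vertices among $v_1,\dots,v_\ell$.

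For $j=\ell,\dots,1$, move the white neighbors of $v_j$ of color $\sigma(v_{j+1})$ using (W2), and then give $v_j$ the color $\sigma(v_{j+1})$. The only new monochromatic edge is $v_\ell v_{\ell+1}$, and every move is to an unmarked color. So we stay in the same component and (5) decreases. This proves (c) and the upper bound in (a).

For $0<\alpha<1/2$, $f_a$ is strictly increasing on $[0,\alpha]$. Together with the lower bound, the argument therefore shows that all but an exponentially small fraction of the representatives are tight with $x=\alpha+O(\zeta)$. In this sense the dominant clusters are marginal.

## V. Construction of well-separated clusters

Let $\alpha>0$ and fix $0<x<x_*$. Then $2x<1$ and $u=ae^x<1$. Put
$$\delta=10^{-3},\qquad N_k=Nq^{-1+k\delta},\qquad r=q-q^{4\delta}.$$
The colors beyond $r$ are kept as spares.

Let $\Xi$ be the set of skeletons with colors in $[r]$ and $|W|=xN/L$, in which each one-color list occurs $n$ times and each two-color list $n'$ times. We set aside a number of vertices bounded in $N$ to make this possible. Only colors in $[r]$ define slots. With $\kappa=pn$ we have
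$$e^{-\kappa}=\frac{u+o(1)}{qL}.$$
The expected number of empty slots is $\mu=(u+o(1))N/L$. Let $M$ be $p$ times the number of forbidden pairs. Stirling's formula gives
$$\mathcal Z:=|\Xi|e^{-M-\mu}=\exp N\{s+[f_a(x)+o(1)]/L\}.$$

Call $\xi\in\Xi$ *good* if it has the following three properties.

- **(G1)** It has at most $N_4$ forbidden edges and at most $N_4$ empty slots.
- **(G2)** There is a set $B_0$ of at most $2N_4$ vertices such that the pointers starting outside $B_0$ form an acyclic digraph. In this digraph each vertex has at most $q^\delta$ ancestors, itself included.
- **(G3)** There is a random configuration respecting the lists, supported in one component of $\{H\le2N_2\}$, under which all but $N/L^3$ white vertices take each of their two colors with probability at least $q^{-\delta}$.

Let $d_\xi(\tau)$ be the number of frozen vertices on which $\tau$ differs from $\xi$, minimized over renamings of the colors of $\tau$. Call $\xi$ *leaky* if some $\tau$ has $H(\tau)\le N_4$ and $d_\xi(\tau)=N_7$.

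**Lemma 3.** *There is a random $\xi'\in\Xi$, coupled with $G$, that is good with probability $1-o(1)$. For any family $\mathcal A(G)\subseteq\Xi$, the probability that both $\xi'\in\mathcal A(G)$ and $|\mathcal A(G)|\le\mathcal Ze^{-3N_1}$ hold tends to zero.*

**Lemma 4.** *W.h.p. at most $\mathcal Ze^{-N_5}$ skeletons are both good and leaky.*

These lemmas are proved in Appendices C and D. Apply Lemma 3 first to the good leaky skeletons and then to the good non-leaky ones. It follows that, with probability $1-o(1)$, there are at least $\mathcal Ze^{-3N_1}$ good non-leaky skeletons.

By (G3), each of them is attached to a component of $\{H\le N_4\}$. Throughout that component $d_\xi<N_7$, since one move changes $d_\xi$ by at most one.

We claim that a component is attached to at most $e^{O(N/L^2)}$ of these skeletons. Let $\xi$ and $\hat\xi$ share a component, and draw $\sigma_1,\sigma_2$ independently from (G3) for $\xi$. On $\hat F$, each agrees with $\hat\xi$ up to a renaming and $N_7$ exceptions.

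Suppose the two renamings differ on a class $\hat F_j$. Then each vertex of $\hat F_j$ is either an exception or has one specific two-color list in $\xi$, and only $n'\le n/2$ vertices have that list. Such classes therefore have total size at most $4N_7$. So $\sigma_1$ and $\sigma_2$ differ on at most $6N_7$ vertices of $\hat F$.

By (G3), their expected number of differences on $\hat F$ is at least $q^{-\delta}(|W\cap\hat F|-N/L^3)$. Hence $|W\cap\hat F|\le2N/L^3$. As $|F|=|\hat F|$, the frozen part of $\hat\xi$ is obtained from that of $\xi$ by a renaming and $O(N/L^3)$ changes. By (G1), it determines all but $2N_4$ of the white lists. This proves the claim.

Thus, with probability at least $1/2$, the set $\{H\le N_4\}$ has $\mathcal Ze^{-O(N/L^2)}$ components that contain a configuration with colors in $[r]$ and $H\le2N_2$.

Let $Y$ be the least number of vertices whose edges must be changed to obtain a graph with this property and with maximum degree at most $\ln N$. It is $1$-Lipschitz under vertex exposure, so Azuma's inequality gives $Y\le N^{2/3}$ w.h.p. These changes, and the vertices set aside, alter $H$ by at most $N^{3/4}$. So w.h.p. $G$ itself has that many configurations with colors in $[r]$ and $H\le3N_2$, in distinct components of $\{H\le N_4/2\}$.

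To make them proper we use the following sparsity property, with $D=10/\delta$.

**(S)** *W.h.p. every set of $y\le2Nq^{-1-\delta}$ vertices spans at most $Dy/4$ edges.*

Its failure probability is at most $\sum_y[(eN/y)(4ecy/DN)^{D/4}]^y\to0$. This bound uses only that any $k$ given pairs are all edges with probability at most $(2p)^k$.

In each configuration, take one end of every violated edge. Split these vertices into $O(q^{3\delta})$ sets of size at most $Nq^{-1-\delta}$. By (S), each set can be colored with $D/2+1$ spare colors, and this recoloring never raises the energy. Hence w.h.p.
$$\mathcal N_{N/q}\ge\exp N\{s+[f_a(x)+o(1)]/L\}.$$
Letting $x\uparrow x_*$ completes the proof of the Theorem.

## VI. Conclusion

At high $q$, and to order $1/\ln q$, the bug proliferation threshold is exactly where the 1RSB complexity stops being correct. Below it, the clusters separated by extensive barriers are dominated by marginal ones, and they are more numerous than the 1RSB solution predicts. The function $\Phi$ is analytic at $\alpha=1-\ln2$, so the 1RSB clustering point leaves no trace in it. The marginal branch ends at $\alpha=0$, where the white vertices run out.

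Several questions remain. We have not treated regular graphs, small $q$, or excited states. For $\alpha<1/2$ our upper bound uses the barrier, and we do not determine $\mathcal N_0$ there. It would also be interesting to recover the second line of (2) from a full replica symmetry breaking calculation.

## Appendix A: First-moment estimates

Let the elements of a finite set be occupied independently, element $e$ with probability $1-e^{-m_e}$. Write $\|A\|=\sum_{e\in A}m_e$. We use Harris' inequality: increasing events are positively correlated with each other, and negatively with decreasing ones. The next lemma adapts the Boppana–Spencer proof of Janson's inequality [17].

**Lemma 5.** *If $\|A_j\|\ge\ln2$ for all $j$, and no element lies in more than four of the sets $A_1,\dots,A_k$, then*
$$\mathbb P(\text{every }A_j\text{ is hit})\le\exp\Big[-\sum_je^{-\|A_j\|}+8\sum_{i<j}\|A_i\cap A_j\|e^{-\|A_i\cup A_j\|}\Big].$$

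*Proof.* Let $\mathcal E$ be the event that $A_j$ is hit for all $j<k$, and $\mathcal E'$ the same event for the sets $A_j\setminus A_k$. The probability to be bounded is $\mathbb P(\mathcal E)-e^{-\|A_k\|}\mathbb P(\mathcal E')$.

On $\mathcal E\setminus\mathcal E'$, some $A_j\setminus A_k$ is missed, some $e\in A_j\cap A_k$ is occupied, and all sets not containing $e$ are hit. For given $j$ and $e$, two uses of Harris' inequality bound this probability by $m_ee^{-\|A_j\setminus A_k\|}\cdot8\,\mathbb P(\mathcal E)$. Sum over $j$ and $e$, and use induction on $k$. ∎

*Proof of Lemma 1.* Fix $m=|W|=xN/L$ and the sizes $|F_i|$, for which there are polynomially many choices. Put $\kappa_i=p|F_i|$, $Q=\sum_ie^{-\kappa_i}$ and $\bar u=tLQ$. By convexity, $\bar u\ge(1-o(1))tae^x$.

Allowing $N/q$ forbidden edges, rather than none, costs a factor $e^{O(NL/q)}$. Summing over $W$, the frozen colors and the white lists gives at most
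$$\binom{tN}mq^{N-m}\Big(\frac{Q^2}2\Big)^me^{-p(N-m)^2/2q+O(NL/q)}\le\exp N\Big\{s+\frac1L\Big[x\ln\frac{e\bar u^2}{2tax}-\frac{x^2}2+o(1)\Big]\Big\}.\tag{6}$$

By tightness, the frozen vertices of $U$ have no unmarked empty slot, with two kinds of exception. There are at most $N/L^3$ single vertices, and a union of classes of total size at most $\beta N$. The exceptions can be chosen in $e^{o(N/L)}$ ways. Slots contain no forbidden pair, so this condition is independent of the one used in (6).

Apply Lemma 5 to the remaining slots, treating a mark as an extra element private to its slot. If $Q\le L$, use all colors. Otherwise use a set $I$ of colors with $\sum_Ie^{-\kappa_i}\in[L,L+1]$. Since $\sum_I\kappa_ie^{-\kappa_i}=O(L^2)$, the overlap term and the absence of own-color slots contribute only $O(NL^3/q)$.

If $Q>1/2$, pad the slots with private elements to reach $\|A\|\ge\ln2$. The probability is then $e^{-\Omega(N\min(Q,L))}$, which overwhelms the factor $\bar u^{2m}$ in (6).

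If $Q\le1/2$, the probability is at most $\exp\{-[(1-O(\beta)-o(1))\bar u-o(1)]N/L\}$. Because $2x\le tae^x$, the function $2x\ln\bar u-\bar u$ decreases for $\bar u\ge tae^x$. Up to $O(\beta)+o(1)$, the maximum is therefore at $\bar u=tae^x$, where it gives $f_{ta}(x)$. ∎

## Appendix B: Long paths of pointers

We prove Lemma 2. Keep only the colors with $|z_i|\le Z$. Here $Z$ is a constant so large that $q^{-1}\sum e^{z_i}\ge(1-\beta)e^{x_0}$ over the kept colors. Put $\omega_i=(1-4\beta)ae^{z_i}$ and $k_{ji}=|F_j||F_i|\omega_i/N$.

Consider the bipartite block between $F_j$ and $F_i$. A vertex of $F_j$ has an unmarked pointer in it with probability $(1-\beta+o(1))ae^{z_i}/q$.

Reveal the edges of those vertices of $F_j$ whose degree in the block is not one. They reach all but a fraction $\beta/2$ of $F_i$, except with probability $2^{|F_i|}o(1)^{|F_j|}$, by a union bound over the missed set. The heads of the pointers remain independent and uniform.

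By Chernoff's bound, except with probability $e^{-\Omega(N/q^2)}$, there are $k_{ji}$ unmarked pointers with distinct heads among the vertices reached. These heads have degree at least two in the block. Doing the same in the other direction gives $k_{ji}+k_{ij}$ vertex-disjoint pointers.

Choose such a family uniformly among those available. By symmetry it is a uniform directed matching with the prescribed counts. If a block fails, insert a fictitious uniform matching instead. The blocks are independent, so for any fixed $\theta'>0$ there are at most $\theta'N$ fictitious arcs, except with probability $e^{-\Omega(N)}$.

Let $\mathcal D$ be the digraph in which each arc into $F_i$ from another kept class is present independently with probability $\omega_i/N$. The digraph just built has the law of $\mathcal D$, conditioned on having the prescribed counts and on being a matching in each block. This condition has probability $e^{-O(N/q)}$. It therefore suffices to prove the lemma for $\mathcal D$, adding the tails of fictitious arcs to the deleted set.

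The weights $\omega_i$ are bounded, and for small $\beta$ the mean out-degree is at least $1+\zeta/2$. Fix a deleted set of at most $\theta_1N$ vertices, and run a depth-first search as in [18]. At each step, pop a vertex from the stack, or take a new one if the stack is empty. Push at most $D_0$ of its undiscovered out-neighbors.

For suitable constants $\theta_1$ and $D_0$, the conditional mean number pushed is at least $1+\zeta/4$ until $\theta_1N$ vertices have been discovered. So the stack reaches size $\Omega(N)$, except with probability $e^{-\Omega(N)}$. All vertices on the stack are children of the vertices of a single directed path, which therefore has length $\Omega(N)$.

The marks $(v,\sigma(v))$ are independent of this path. So it contains $\theta_2N$ marked vertices, except with probability $e^{-\theta_2N}$. Finally, take $\theta$ and $\theta'$ so small that there are fewer than $e^{\theta_2N/2}$ possible deleted sets. ∎

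## Appendix C: Planting a cover

We prove Lemma 3. The idea, taken from [14], is to modify $G$ so that it has a cover and then to resample the cover.

### 1. The modified graph

Write $G$ as the union of two independent layers with rates $\delta p$ and $(1-\delta)p$. Draw $\xi\in\Xi$ uniformly and delete its forbidden edges, obtaining $G^0$.

A slot is *at risk* if it has no edge in the first layer. A pair is *shared* if it lies in two slots at risk. A slot at risk is *needy* if none of its shared pairs is an edge. The unshared pairs of different needy slots are disjoint. Let $\mathcal F$ reveal everything in $G^0$ except the second layer on these pairs.

Given $\mathcal F$, the needy slots $S$ are empty independently, with probabilities $\pi_S$, and all other slots are nonempty. W.h.p. every slot has at most $2q^{-\delta}n$ shared pairs, so that
$$\pi_S\le\pi:=q^{-1+\delta}.$$
Also, $\sum\pi_S$ is the conditional mean of the number of empty slots. That number has mean $\mu$ and variance $O_q(N)$. So w.h.p. $\prod(1-\pi_S)\ge e^{-\mu-N_1}$. We abort if either property fails.

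Refill each empty slot by resampling the second layer on its unshared pairs, conditioned on being nonempty. Call the result $G'$. Given $\mathcal F$, it has the law of $G^0$ conditioned on having no empty slot. Its density with respect to the law of $G$ therefore satisfies
$$w_\xi(G')\le e^{M+\mu+N_1}\,\mathbf 1[\xi\text{ is a cover of }G'].\tag{7}$$
Given $\mathcal F$ and the layers of $G'$, the needy slots were refilled independently with probabilities $\pi_S$. Any $k$ given pairs are all edges of $G'$ with probability at most $[p/(1-\pi)]^k$, so (S) holds for $G'$.

Let $w$ be the average of $w_\xi$ over $\Xi$. Draw $\xi'$ with probability $w_{\xi'}(G')/(|\Xi|w(G'))$. Then $(G',\xi')$ has the same law as $(G',\xi)$.

W.h.p. $w(G')\ge e^{-N_1}$. In that case every value of $\xi'$ has conditional probability at most $e^{2N_1}/\mathcal Z$, by (7). Given $G'$, the skeleton $\xi'$ is independent of $G$. This proves the second assertion of the lemma.

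### 2. The overlap

Let $\rho_{ij}$ be the probability that a uniform vertex receives $i$ from $\xi$ and $j$ from $\xi'$, when a color is drawn uniformly from each list. Let $b_{ij}$ be the fraction of vertices with $i\in\xi(v)$ and $j\in\xi'(v)$. Then
$$\rho_{ij}\le b_{ij}\le\min\{4\rho_{ij},\ \rho_{ij}+O(1/qL)\}.$$
Call the cell $(i,j)$ *large* if $\rho_{ij}>q^{-2+\delta}$, and let $\Lambda$ be the sum of $\rho_{ij}$ over the large cells.

For fixed $\xi,\xi'$, at most $\frac12N^2\sum b_{ij}^2$ pairs have intersecting lists in both skeletons. We bound $\mathbb E[w_\xi(G)w_{\xi'}(G)]$ using (7), Harris' inequality, and Lemma 5 applied to the slots of both skeletons.

Slots at different vertices contribute $O(N/q)$ to the overlap term. Slots at the same vertex contribute $N\sum m_{ij}e^{m_{ij}-2\kappa}$, where $m_{ij}=p|F_i\cap F_j'|\le\min(\kappa,c\rho_{ij})$. This is $O(N/q+N\Lambda)$. Using $b_{ij}^2\le1.1\rho_{ij}^2+O(\rho_{ij}/qL)$ on the large cells, we get
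$$\ln\mathbb E[w_\xi w_{\xi'}]\le O(LN_1)+N\sum_{\rm large}\rho_{ij}\,[0.6\,Lq\rho_{ij}+O(1)].$$

Two independent uniform skeletons have a given joint type with probability at most $N^{O_q(1)}e^{-NI}$, where $I$ is the mutual information of the type. By data processing,
$$I\ge\sum\rho_{ij}\ln(r^2\rho_{ij})\ge\sum_{\rm large}\rho_{ij}[\ln(r^2\rho_{ij})-1].$$
For $y=q\rho_{ij}\in[q^{-1+\delta},1+o(1)]$, concavity gives $L+\ln y-0.6Ly-O(1)\ge\delta L/2$.

The triple $(\xi,G',\xi')$ has density $w_\xi w_{\xi'}/w$ with respect to independent sampling. Hence w.h.p. $\Lambda=O(q^{-1+\delta})$. This has two consequences:
$$cN\sum b_{ij}^2=O(LN_1),\qquad\#\{(i,j):\rho_{ij}>q^{-1-\delta}\}=O(q^{2\delta}).\tag{8}$$

### 3. Returning to $G$

The deleted edges are independent of $(G',\xi')$ given $\xi$. By (8), w.h.p. at most $N_2$ of them join vertices whose $\xi'$-lists intersect.

Call a $\xi'$-slot *damaged* if it contains a refilled edge and at most one other edge of $G'$. Group its edges according to the needy $\xi$-slot that could have supplied them, all other edges forming singletons. A group with more than one edge leads into a single set $F_i\cap F'_j$. There are three cases.

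- *The slot has at most $D+1$ edges.* It is damaged with probability $O(\pi)$. Comparison with $G^0$ shows that the expected number of such slots is $NL^{O(1)}$.
- *Some group has more than $D$ edges.* That group must have been refilled, which has probability at most $\pi$. If $|X|\le Nq^{-1-\delta}$, then by (S) at most $|X|$ vertices have more than $D$ neighbors in $X$. With (8), there are $O(q^{2\delta}N)$ such slots.
- *Neither case holds.* At least two groups must have been refilled, which has probability at most $3\pi^2$. There are at most $qN$ slots.

By Markov's inequality, at most $N_4$ slots are damaged, with probability $1-o(1)$. This proves (G1). Moreover, every undamaged pointer of $G$ is a pointer of $G'$.

For (G2), it therefore suffices to find a suitable set of at most $N_4$ vertices for $(G',\xi)$. The expected number of refilled slots with exactly one edge is $O(N_1)$. Put their vertices in $B_0$. All other pointers of $G'$ are pointers of $G^0$.

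In $G^0$, a given directed tree with $m\le\ln^3N$ arcs consists of pointers with probability $O((pe^{-\kappa})^m)$, and $Npe^{-\kappa}=u+o(1)<1$. So w.h.p. no pointer path has length $\ln^2N$, and the expected number of vertices on shorter cycles is $O(N/q)$.

The tree joining $k$ ancestors to a vertex is a union of $k$ paths, each ending on the earlier ones. The $k$th moment of the number of ancestors, along paths shorter than $\ln^2N$, is therefore at most
$$C\sum_m(m+1)^{2k}(u+o(1))^m=O(1).$$
Add to $B_0$ the vertices on cycles, and all ancestors of vertices with more than $q^\delta$ ancestors. Taking $k=1+1/\delta$ shows that this adds $O(N/q)$ vertices in expectation. Markov's inequality gives (G2).

For (G3), note that given $\xi$, the graph $G'[W]$ is an unconditioned random graph. Choosing a color at a white vertex forces a set of further choices, its *closure*. Closures are dominated by a branching process of mean $p(r-1)n'=2x+o(1)<1$.

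W.h.p. all closures have size at most $\ln^2N$, and at most $\sqrt N$ vertices have a closure that meets some vertex twice. Ignore the edges at those vertices. With probability $1-o(1)$, all but $N/L^3$ white vertices have both closures of size at most $\delta L$.

Overwriting a list coloring with a closure repairs all edges touching the closure and changes no others. Hence proper list colorings exist, and any two are joined by such overwritings. Under the uniform measure on them, a choice whose closure has size $k$ has probability at least $2^{-k}$. Transfer this to $(G',\xi')$. In $G$, the energy along all these paths is at most $N_2+N^{3/4}$, which proves (G3). ∎

## Appendix D: Energy barriers

We prove Lemma 4. Let $\xi$ be good and leaky, with witness $\tau$, and rename the colors of $\tau$ optimally. Let $S$ be the set of the $N_7$ frozen vertices where $\tau$ differs from $\xi$. We call $\tau(v)$ the *target* of $v\in S$.

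### 1. Roots

Let $B\subseteq S$ consist of the vertices that lie in $B_0$, have an empty slot, touch a $\tau$-monochromatic edge, or have a target beyond $r$. W.h.p. $G$ has no independent set of size $3N/q$, and then $|B|\le N_5$. For $v\in S\setminus B$, the slot $(v,\tau(v))$ is nonempty and all its edges lead into $S$.

Put $y_i=|S\cap F_i|/n$. Call $i$ *heavy* if $y_i>L^{-3/2}$, and *light* otherwise. The set $J$ of heavy colors has at most $q^{8\delta}$ elements.

Call $v\in S\setminus B$ a *root* if its color is heavy, its target is heavy, or its target slot has at least two edges. Let $R$ be the set of roots. From every other vertex of $S\setminus B$, following target pointers leads to $R\cup B$. By (G2), $|S|\le q^\delta(|R|+|B|)$, so $|R|\ge N_6/2$.

### 2. A certificate

Initially list the vertices of $R\cup B$. Process in order the roots with light target. Read the edges of the target slot one at a time. From the far end of each, follow target pointers and list the vertices met, until a previously listed vertex is reached.

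Let $S'\subseteq S$ be the final list, and put $m=|S'|\ge N_6/2$ and $m_i=|S'\cap F_i|$. For $i\in J$, let $T_i$ consist of $F_i\setminus S$ and the roots with target $i$. The certificate asserts three things.

- The edges read are present.
- Each slot $(v,i)$ that was read has no edge to $F_i\setminus S'$.
- No edge joins two different classes inside any $T_i$.

The absent pairs named here are distinct and not forbidden. Suppose there are $k$ edges and $k'$ absent pairs. By Harris' inequality, and Lemma 5 for the slots that avoid those edges, the probability that the certificate and (G1) both hold is at most
$$e^{-M-\mu+O(LN_4)}\,[(1+o(1))p]^k\,e^{-pk'} .$$

It remains to sum the weight $[(1+o(1))p]^ke^{-pk'}$ over certificates. Fix $B$, $J$, the $m_i$ and all the sizes $|T_i\cap F_j|$, at a cost of $e^{O(LN_5)}$. Choose $\lambda>0$ with $ue^\lambda<1$, and insert a factor $e^\lambda$ for each vertex of $S'$. We show that the resulting sum is at most $e^{o(m)+O(LN_5)}$.

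### 3. Light targets

For light $i$ we have $pm_i=O(L^{-1/2})$, so each slot read has weight $(1+o(1))e^{-\kappa}$.

An edge could be read from both ends. To account for this, whenever an edge reaches a listed vertex we record whether it lies in that vertex's target slot. If it does, we call it *flagged*. This at most doubles its weight.

At a newly listed vertex, a path has three options. It continues to a new vertex, with total weight $u+o(1)$. It reaches a listed vertex, with weight $O(m/N)$. Or it returns along its arrival edge, with weight $O(e^{-\kappa})=O(m/N)$. Since $ue^\lambda<1$, all paths from a new vertex have total weight $O(m/N)$.

An unread edge in the slot of a root with target $i$, together with its path, thus has total weight
$$\chi_i=O(pm_i+\kappa m/N).$$
Here $\max\chi_i=O(L^{-1/2})$ and $e^{-\kappa}\sum_i\chi_i=O(m/N)$.

If a root already has a flagged edge when its turn comes, its target is determined, and its weight is $O(e^{-\kappa})$. If a new edge is flagged at a root during its own turn, a path has closed on one specified vertex, and the weight is $O_q(1/N)$. Both are $o(L^{-1/2}m/N)$.

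In all cases, then, a root with light target has weight $O(m/N)\le q^{-1+8\delta}$. If its slot has at least two edges, its weight is $O(L^{-1/2}m/N)$, since in the unflagged case it is $O(e^{-\kappa}\sum_i\chi_i^2)$.

The roots with light color and light target are all of this last kind. Summing over their set gives
$$\big(1+O(L^{-1/2}m/N)\big)^N=e^{o(m)}.$$

### 4. Heavy colors

For $i\in J$, put
$$t_{ji}=\frac{|T_i\cap F_j|}n,\qquad t_i=\sum_jt_{ji},\qquad\ell_i=\sum_{j\notin J}t_{ji}.$$
Let $y=\sum_{j\in J}y_j$, let $g$ be the sum of $t_{ji}$ over distinct $i,j\in J$, and let $z=|B|/n$. The remaining factors have the following logarithms, in units of $n$.

- Choosing the sets $S\cap F_j$ for $j\in J$, and the heavy targets of their vertices, contributes at most $(9\delta+o(1))\kappa y$.
- The roots with heavy color and light target number at least $(y-g-z)n$. They contribute at most $-\kappa(y-g-z)+(8\delta+o(1))\kappa y$.
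- Choosing the roots with light color and target $i$ contributes at most $\ell_i\ln(Cq/\ell_i)$.
- The absent pairs in $T_i$ contribute $-\frac\kappa2(t_i^2-\sum_jt_{ji}^2)$. Here $\kappa\sum_{j\notin J}t_{ji}^2=o(\ell_i)$, which we absorb in $C$.

Since $\kappa=L+\ln L+O(1)$, we have $\ell_i\ln(Cq/\ell_i)\le\kappa\ell_i+O(1/L)$. Also $|J|/L\le L^{1/2}y=o(\kappa y)$.

Put $M_j=\max_{i\in J}t_{ji}$, so that $\sum_{i\in J}t_{ji}^2\le M_j$. Using $\sum_J\ell_i+g-y=\sum_J(t_i-1)$, the total is at most
$$\kappa\Big(-\frac X2+18\delta y+z\Big),\qquad X=\sum_{i\in J}(t_i-1)^2+\sum_{j\in J}(1-M_j).\tag{9}$$

We now use the optimality of the renaming. Suppose $k_i$ heavy classes have more than $3/4$ of their vertices in $T_i$. Then $t_i\ge3k_i/4$, so $k_i-1\le4(t_i-1)^2$. Match one such class to each $i$ with $k_i\ge1$, and complete this to a permutation of $J$.

This renaming leaves at most $4Xn$ disagreements in the heavy classes, and it does not change the number in the light ones. Hence $y\le4X$. As $18\delta<1/8$, the expression (9) is at most $\kappa z$, which gives a factor $e^{O(LN_5)}$.

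Finally remove the factor $e^{\lambda m}$, and recall that $m\ge N_6/2\gg LN_5$. The expected number of skeletons with (G1) and a certificate is at most $\mathcal Ze^{-\lambda N_6/4}$. Markov's inequality finishes the proof. ∎

## References

[1] R. Mulet, A. Pagnani, M. Weigt and R. Zecchina, Phys. Rev. Lett. **89**, 268701 (2002).

[2] F. Krząkała, A. Pagnani and M. Weigt, Phys. Rev. E **70**, 046705 (2004); cond-mat/0403725.

[3] A. Montanari and F. Ricci-Tersenghi, Eur. Phys. J. B **33**, 339 (2003).

[4] L. Zdeborová and F. Krząkała, Phys. Rev. E **76**, 031131 (2007).

[5] D. Achlioptas and A. Coja-Oghlan, *Algorithmic barriers from phase transitions*, FOCS 2008.

[6] M. Molloy, *The freezing threshold for k-colourings of a random graph*, J. ACM **65** (2018).

[7] A. Sly, Commun. Math. Phys. **288**, 943 (2009); A. Sly and Y. Zhang, arXiv:1610.02770.

[8] A. Coja-Oghlan, *Upper-bounding the k-colorability threshold by counting covers*, arXiv:1305.0177.

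[9] J. Ding, A. Sly and N. Sun, Commun. Math. Phys. **341**, 435 (2016); A. Sly, N. Sun and Y. Zhang, Probab. Theory Relat. Fields **182**, 1 (2022).

[10] *Condensation and counting in random k-SAT*, arXiv:2612.43793.

[11] Z. Bartha, N. Sun and Y. Zhang, *Breaking of 1RSB in random regular MAX-NAE-SAT*, FOCS 2019.

[12] T. De Chirico and L. Leuzzi, *Quenched complexity of marginal states in the Sherrington–Kirkpatrick spin glass*, arXiv:2609.04006.

[13] V. Dani, C. Moore and A. Olson, *Tight bounds on the threshold for permuted k-colorability*, RANDOM 2012.

[14] E. Mossel, J. Niles-Weed, N. Sun and I. Zadik, *A second moment proof of the spread lemma*, arXiv:2209.11347.

[15] G. Parisi, *On local equilibrium equations for clustering states*, cs/0212047.

[16] T. Łuczak, Combinatorica **11**, 295 (1991).

[17] R. Boppana and J. Spencer, J. Combin. Theory A **50**, 305 (1989).

[18] M. Krivelevich and B. Sudakov, Random Struct. Algorithms **43**, 131 (2013).
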